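\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\nbr}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\err}{Err}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{Fastfood Revisited: Sharp Tails and\\ Uniform Kernel Approximation in Loglinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Fastfood transform of Le, Sarl\'os and Smola computes $n$ random features for the Gaussian kernel in $d$ dimensions in $O(n\log d)$ time. Its features are dependent, and the known error bounds pay for this with logarithmic factors or with powers of the diameter of the data. We determine the error at a fixed pair of points up to absolute constants. At failure probability $\delta$ it is $\sqrt{L/n}+L\sqrt d/n$ for the worst pair, where $L=\log(2/\delta)$. We then show that the expected error, uniformly over a set of diameter $R$, is $O(\sqrt{d\log(2+R)/n}+d\log(d)/n)$, and that the second term is unavoidable for Fastfood.

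That term disappears when the diagonal matrices in the transform are replaced by block diagonal ones with blocks of size about $\log d$. The resulting features are unbiased and still take $O(n\log d)$ time, and $n=O(d\log(2+R)/\epsilon^2)$ of them give uniform error $\epsilon$. Thus the number of Hadamard transforms does not depend on the dimension. The best earlier uniform bound for fast features had a factor $R^2$ and further logarithms.
\end{abstract}

\section{Introduction}

A kernel machine predicts with a function $f(x)=\sum_i\alpha_ik(x-x_i)$, whose cost grows with the training set. Random features avoid this growth by replacing the kernel with an explicit inner product. We consider the Gaussian kernel $k(v)=e^{-\nbr{v}^2/2}$, since other bandwidths amount to rescaling the data. Given a matrix $V\in\RR^{n\times d}$ whose rows are standard Gaussian vectors, let $\phi(x)=n^{-1/2}(\cos Vx,\sin Vx)$. Then
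\[
\inner{\phi(x)}{\phi(x')}=\hat k(x-x')\quad\text{where}\quad \hat k(v)=\frac1n\sum_{j=1}^n\cos[Vv]_j ,
\]
and $\hat k(v)$ is an unbiased estimate of $k(v)$. Two kinds of error matter. One is $|\hat k(v)-k(v)|$ for a fixed $v$. The other is
\[
\err(R)=\sup_{\nbr v\le R}|\hat k(v)-k(v)| .
\]
It covers all pairs in a set of diameter $R$, including points chosen after the features have been drawn.

With independent rows, computing $Vx$ takes $O(nd)$ operations. \citet{LSS} reduced this to $O(n\log d)$ by building $V$ from $d\times d$ blocks whose rows are dependent. They bounded the error of one block at a fixed pair and expected that their bound could be improved. This paper finds the sharp form of that bound for any number of blocks and extends it to $\err(R)$.

\section{Related Work}

We use the following conventions.
\begin{itemize}
\item The dimension $d\ge2$ is a power of two, and there are $n=md$ features in $m\ge1$ blocks.
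\item The target error is $\epsilon$, the failure probability is $\delta\in(0,1)$, and $L=\log(2/\delta)$.
\item The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. Unmarked norms are Euclidean or operator norms, and $\nbr{X}_{L_p}=(\Eb|X|^p)^{1/p}$.
\end{itemize}

\paragraph{Independent Features}
\citet{RR} draw the rows of $V$ independently, so the error at a fixed pair is $O(\sqrt{L/n})$. For $R\ge1$ the analysis of \citet{SS} gives $\err(R)\lesssim\sqrt{(d\log(dR)+L)/n}$.

\paragraph{Fastfood at a Fixed Pair}
Theorem 11 of \citet{LSS} bounds the error of a single block by $O(\nbr v\sqrt{L\log(d/\delta)/d})$. \citet{Wagner} used Wiener chaos to obtain relative error bounds at small distances. The best tail bound so far is due to \citet{MSW}. They use the Brascamp--Lieb inequality to remove the factor $\nbr v$ and obtain $O(\sqrt{L\log(d/\delta)/n})$, with one sign matrix shared by all blocks. They also treat $n<d$ and other radial kernels, which we do not.

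\paragraph{Uniform Bounds for Fast Features}
The bounds above cannot usefully be summed over a net of the ball. That requires $L\ge d$, and hence at least of order $d^2$ features. \citet{CN} overcame this for stacked products of a Hadamard matrix and a Gaussian diagonal matrix. They show that $\epsilon^{-2}R^2$ blocks suffice, up to logarithmic factors. For general Lipschitz nonlinearities they also show that their ensemble needs order $\epsilon^{-2}\log d$ blocks.

\paragraph{This Paper}
Theorem~\ref{thm:point} bounds the tail of Fastfood at a fixed pair. Theorem~\ref{thm:uniform}, our main result, bounds the uniform error of Fastfood and of a variant that we call tiled Fastfood. The variant loses nothing against the uniform bound for independent features. Theorem~\ref{thm:lower} shows that the fixed-pair bound is sharp, and that Fastfood itself needs order $d\log d$ features for small constant uniform error. Table~\ref{tab} compares the guarantees.

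\begin{table}[h]
\centering\small
\begin{tabular}{l|lll}
Features & Fixed pair & Uniform, constant $\delta$ & Time\\ \hline
Independent & $\epsilon^{-2}L$ & $\epsilon^{-2}d\log(dR)$ & $nd$\\
\citet{LSS}, one block & $\epsilon^{-2}R^2L\log(d/\delta)$ & & $n\log d$\\
\citet{CN} & & $\epsilon^{-2}dR^2\,\mathrm{polylog}$ & $n\log d$\\
\citet{MSW} & $\epsilon^{-2}L\log(d/\delta)$ & & $n\log d$\\ \hline
Fastfood, this paper & $\epsilon^{-2}L+\epsilon^{-1}\sqrt d\,L$ & $\epsilon^{-2}d\log R+\epsilon^{-1}d\log d$ & $n\log d$\\
Tiled Fastfood, this paper & & $\epsilon^{-2}d\log R$ & $n\log d$
\end{tabular}
\caption{Number of features $n$ that suffices for error $\epsilon$ at distances up to $R\ge2$. Constants are omitted and $n$ is rounded up to a multiple of $d$.}
\label{tab}
\end{table}

\section{Sampling Basis Functions}

\subsection{Fastfood and Tiled Fastfood}

Let $H\in\{\pm1\}^{d\times d}$ be the Walsh--Hadamard matrix, so that $W=d^{-1/2}H$ is orthogonal. Fix a power of two $\tau\le d$ and split the coordinates into $D=d/\tau$ \emph{groups} of $\tau$ consecutive indices. We call a matrix \emph{tiled} if it is block diagonal with $\tau\times\tau$ blocks, which we call its tiles. The matrix $V$ is the stack of the $m$ independent blocks
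\[
V_b=d^{-1/2}HG_b\Pi_bHB_b=HG_bU_b,\qquad U_b=\Pi_bWB_b .
\]
The three random factors are independent and are chosen as follows.
\begin{description}
\item[$B_b$] is tiled, with independent tiles drawn uniformly from the orthogonal group.
\item[$\Pi_b$] permutes the groups and keeps the order within each. Our results hold for every choice of these permutations, so we regard them as fixed.
\item[$G_b$] is tiled, and the entries of its tiles are independent $\Ncal(0,1/\tau)$ variables.
\end{description}
For $\tau=1$ the matrix $B_b$ holds random signs and $G_b$ is a Gaussian diagonal. This is \emph{Fastfood} as analyzed in Theorems 9 and 11 of \citet{LSS}, that is, without the optional rescaling of rows. For $\tau=d$ the entries of $V$ are independent. Multiplying by a tiled $d\times d$ matrix takes $O(d\tau)$ operations. Hence the features cost $O(n(\tau+\log d))$ time and $O(n\tau)$ storage, and tiles of size $O(\log d)$ leave the order of the running time unchanged.

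\subsection{Basic Properties}

The entries in a row of $HG_b$ are independent standard Gaussians, and $U_b$ is orthogonal. So every row of $V$ is a standard Gaussian vector and $\hat k$ is unbiased, even conditionally on the $B_b$. We write
\[
\hat k(v)=\frac1m\sum_{b=1}^mF(G_bU_bv)\quad\text{where}\quad F(z)=\frac1d\sum_{j=1}^d\cos[Hz]_j .
\]

\begin{lemma}\label{lem:F}
For all $z,z'\in\RR^d$ we have
\[
\nbr{\nabla F(z)}\le\min(1,\nbr z),\qquad \nbr{\nabla F(z)-\nabla F(z')}\le\nbr{z-z'},\qquad |F(z)-1|\le\nbr z^2/2 .
\]
If $\xi$ has independent centered Gaussian coordinates, then $\Eb F(z+\xi)=e^{-\Eb\nbr\xi^2/2}F(z)$.
\end{lemma}
\begin{proof}
The inequalities follow from $\nabla F(z)=-d^{-1}H^\top\sin(Hz)$ and $\nbr H=\sqrt d$. For the last claim, note that each $[H\xi]_j$ is a centered Gaussian of variance $\Eb\nbr\xi^2$.
\end{proof}

\section{Analysis}

We often use the following standard facts \citep{BLM}. If $f$ is a $1$-Lipschitz function of a standard Gaussian vector, or a convex $1$-Lipschitz function of independent random signs, then $\nbr{f-\Eb f}_{L_p}\lesssim\sqrt p$ for all $p\ge1$. We refer to them as Gaussian and convex concentration.

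\subsection{Low Variance}

The variance bound of \citet[Theorem 9]{LSS} contains a term that grows like $\nbr v^6$. We need a version without it. It follows from their covariance formula and a Frobenius norm identity also used by \citet{Wagner}.

\begin{lemma}\label{lem:var}
Let $\tau=1$. For a fixed unit vector $u$ and $r\ge0$ we have $\var F(rG_bu)\le\frac12(1-e^{-r^2})^2\nbr u_4^4$. Consequently $\var\hat k(v)\le\frac3{2n}(1-e^{-\nbr v^2})^2$, which is three times the variance of independent features.
\end{lemma}
\begin{proof}
The vector $HG_bu$ has correlation matrix $\rho=H\,\mathrm{diag}(u_i^2)H^\top$, so $\sum_{j,l}\rho_{jl}^2=d^2\nbr u_4^4$. The covariance of the $j$th and $l$th cosines is
\[
e^{-r^2}(\cosh(r^2\rho_{jl})-1)\le\rho_{jl}^2e^{-r^2}(\cosh r^2-1)=\tfrac12\rho_{jl}^2(1-e^{-r^2})^2 .
\]
Summing gives the first claim. For the second, the conditional mean of $\hat k(v)$ given the $B_b$ is constant, and $\Eb\nbr{U_bv}_4^4\le3\nbr v^4/d$.
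\end{proof}

\subsection{Concentration}

\begin{theorem}\label{thm:point}
Let $\tau=1$. For every $v\in\RR^d$, with probability at least $1-\delta$,
\[
|\hat k(v)-k(v)|\le C\min(1,\nbr v)\left(\sqrt{\frac Ln}+\frac{L\sqrt d}n\right).
\]
If $L\le\sqrt d$, the factor $\min(1,\nbr v)$ can be replaced by $\min(1,\nbr v^2)$.
\end{theorem}

For one block the error is $O(\min(1,\nbr v)L/\sqrt d)$, with no $\log d$. Once there are $L$ blocks, it is $O(\sqrt{L/n})$ as for independent features.

The proof rests on the next lemma. It is stated more generally than we need here, because the uniform bound requires increments of $F$ and an exceptional set $S$ of large coordinates.

\begin{lemma}\label{lem:key}
Let $(x_i,y_i)$, $1\le i\le d$, be independent centered Gaussian pairs with $\Eb\nbr x^2=\Eb\nbr y^2=1$, and put $\omega_i=\Eb x_i^2+\Eb y_i^2$. Let $Z$ be obtained by subtracting the mean from one of
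\[
\text{(i)}\ \ \frac{F(rx)}{\min(1,r^2)}\ \text{ with } r>0,\qquad\quad
\text{(ii)}\ \ \frac{F(rx+\eta y)-F(rx)}{\eta}\ \text{ with } r\ge0,\ 0<\eta\le1 .
\]
Let $S\subseteq\{1,\dots,d\}$ and $\bar\theta>0$ satisfy $\omega_i\le\bar\theta$ for all $i\notin S$. Put
\[
\nu=\sum_{i\notin S}\omega_i^2\quad\text{and}\quad\sigma=\sum_{i\in S}(\omega_i+x_i^2+y_i^2).
\]
Then $\Eb\exp(\lambda Z-C|\lambda|\sigma)\le\exp(C\lambda^2\nu)$ whenever $|\lambda|\le c/\bar\theta$.
\end{lemma}

A Lipschitz estimate would give the variance term $r^2\max_i\omega_i$ in place of $\nu$. To do better we adapt the Brownian proof of Gaussian concentration \citep{CIS}. Each coordinate gets its own clock, so that coordinates of large variance start to be revealed first.

\begin{proof}
Suppose first that $\sum_{i\in S}\omega_i>1/4$, so that $\sigma>1/4$. Lemma~\ref{lem:F} gives $|Z|\lesssim1+\nbr x^2+\nbr y^2$ in both cases, and
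\[
1+\nbr x^2+\nbr y^2\le13\sigma+\sum_{i\notin S}(x_i^2+y_i^2-\omega_i).
\]
The summands are independent, centered and subexponential with scale $O(\omega_i)$, which proves the claim. From now on assume $\sum_{i\in S}\omega_i\le1/4$. Ignore coordinates with $\omega_i=0$, and put $\rho=\max(1,r)$.

\step{The martingale}
For $i\notin S$ write $(x_i,y_i)=P_i(\omega_i)$, where the $P_i$ are independent planar Brownian motions whose covariance per unit time has trace one. For $0\le\theta\le\bar\theta$ let $(x_i(\theta),y_i(\theta))$ equal $P_i((\omega_i-\theta)_+)$ if $i\notin S$ and $(x_i,y_i)$ if $i\in S$. This is a continuous martingale as $\theta$ decreases from $\bar\theta$ to $0$. For $0\le s\le1$ put
\[
z_s(\theta)=rx(\theta)+sy(\theta),\qquad \Delta_s(\theta)=\Eb\nbr{z_s(0)-z_s(\theta)}^2,\qquad M_s(\theta)=e^{-\Delta_s(\theta)/2}F(z_s(\theta)).
\]
By Lemma~\ref{lem:F}, $M_s$ is the martingale of conditional expectations of $F(rx+sy)$. It\^o's formula therefore gives $dM_s=e^{-\Delta_s/2}\inner{\nabla F(z_s)}{dz_s}$. Let $Z(\theta)$ be the martingale of conditional expectations of $Z$.

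\step{The unrevealed variance}
Let $\theta_*=\min(\bar\theta,4\nu)$. The indices $i\notin S$ with $\omega_i>\theta_*$ have total weight at most $1/4$. Indeed there are none if $\theta_*=\bar\theta$, and otherwise their weight is at most $\nu/\theta_*$. So the indices $i\notin S$ with $\omega_i\le\theta_*$ carry at least half of $\Eb\nbr x^2$, and
\begin{equation}\label{eq:Delta}
\Delta_0(\theta)=r^2\sum_{i\notin S}\min(1,\theta/\omega_i)\,\Eb x_i^2\ \ge\ \tfrac12r^2\min(1,\theta/\theta_*).
\end{equation}
The function $s\mapsto\sqrt{\Delta_s}$ is $1$-Lipschitz by the triangle inequality. Hence for $0\le s\le1$,
\begin{equation}\label{eq:pref}
e^{-\Delta_s/2}\lesssim e^{-\Delta_0/4}\quad\text{and}\quad|e^{-\Delta_s/2}-e^{-\Delta_0/2}|\lesssim s\,e^{-\Delta_0/4}.
\end{equation}

\step{The initial value}
With $T_s=\Eb\nbr{z_s(\bar\theta)}^2$ we have
\[
M_s(\bar\theta)-\Eb M_s(\bar\theta)=e^{-\Delta_s(\bar\theta)/2}\left[F(z_s(\bar\theta))-e^{-T_s/2}\right].
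\]
The vector $z_s(\bar\theta)$ is supported on $S$, so $\nbr{z_s(\bar\theta)}^2$ and $T_s$ are at most $(r+s)^2\sigma$. By Lemma~\ref{lem:F} the bracket is at most $(r+s)^2\sigma$ in absolute value, and its derivative in $s$ is $O(\rho\sigma)$. By \eqref{eq:Delta} we have $e^{-\Delta_0(\bar\theta)/4}\lesssim e^{-\rho^2/8}$. With \eqref{eq:pref} this gives, in both cases,
\begin{equation}\label{eq:init}
|Z(\bar\theta)|\lesssim\rho^2e^{-\rho^2/8}\sigma\lesssim\sigma .
\end{equation}

\step{The quadratic variation}
Put $N(\theta)=\nbr{x(\theta)}^2+\nbr{y(\theta)}^2$. The quadratic variation of $\inner a{dx}$ or $\inner a{dy}$ grows at rate at most $\nbr a^2$. Moreover
\[
d(M_\eta-M_0)=r\inner{e^{-\Delta_\eta/2}\nabla F(z_\eta)-e^{-\Delta_0/2}\nabla F(z_0)}{dx}+\eta e^{-\Delta_\eta/2}\inner{\nabla F(z_\eta)}{dy}.
\]
Lemma~\ref{lem:F} gives $\nbr{\nabla F(z_s)}\lesssim\min(1,\rho\sqrt N)$ and $\nbr{\nabla F(z_\eta)-\nabla F(z_0)}\le\eta\sqrt N$. By \eqref{eq:pref}, in case (ii) the quadratic variation of $Z(\theta)$ grows at rate at most
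\[
C\rho^2e^{-\Delta_0/2}\left(N+\min(1,\rho^2N)\right).
\]
In case (i) the rate is at most $r^2e^{-\Delta_0}\min(1,r^2N)/\min(1,r^4)$, which obeys the same bound. By \eqref{eq:Delta} the rate is thus $O(\rho^2e^{-\rho^2\theta/(4\theta_*)}(1+N))$ for $\theta\le\theta_*$, and $O(\rho^4e^{-\rho^2/4}N)=O(N)$ for $\theta>\theta_*$.

Let $\chi_i=\sup_{t\le\omega_i}\nbr{P_i(t)}^2/\omega_i$. These variables are independent, and the reflection principle gives $\Eb e^{t\chi_i}\le e^{Ct}$ for $0\le t\le c$. We have $N(\theta)\le\sigma+\sum_{i\notin S}\omega_i\chi_i\mathbf 1\{\theta<\omega_i\}$. So the total quadratic variation $Q$ satisfies
\[
Q\lesssim\theta_*\Big(1+\sup_\theta N(\theta)\Big)+\int_0^{\bar\theta}N(\theta)\,d\theta\lesssim\nu+\bar\theta\sigma+\sum_{i\notin S}\omega_i(\theta_*+\omega_i)\chi_i .
\]
The coefficients of the $\chi_i$ are at most $2\bar\theta^2$ and sum to at most $9\nu$. Let $\Eb'$ denote expectation given the coordinates in $S$. The exponential supermartingale and the Cauchy--Schwarz inequality yield, for $|\lambda|\le c/\bar\theta$,
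\[
\Eb'e^{\lambda(Z-Z(\bar\theta))}\le\big(\Eb'e^{2\lambda^2Q}\big)^{1/2}\le e^{C\lambda^2(\nu+\bar\theta\sigma)} .
\]
Since $\lambda^2\bar\theta\le c|\lambda|$, the lemma follows from \eqref{eq:init}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Let $r=\nbr v>0$, $u=U_bv/r$ and $X_b=F(rG_bu)-k(v)$. Let $p$ be a positive integer. Condition on $B_b$ and apply Lemma~\ref{lem:key}(i) with $x=y=G_bu$ and $S=\emptyset$. The conditional $L_p$ norm of $X_b$ is then at most
\begin{equation}\label{eq:cond}
C\min(1,r^2)\left(\sqrt p\,\nbr u_4^2+p\nbr u_\infty^2\right).
\end{equation}

\step{Moments of $u$}
Each coordinate of $u$ is a Rademacher sum of variance $1/d$, so $\|\nbr u_\infty\|_{L_{2p}}\lesssim\sqrt{(p+\log d)/d}$. For the $4$-norm we use the Hausdorff--Young inequality $\nbr{Wz}_4\le d^{-1/4}\nbr z_{4/3}$, as do \citet{AL}. Write $v/r=v'+v''$, where $v'$ keeps the $\min(p,d)$ coordinates of largest modulus. Then $\nbr{WB_bv'}_4\le(p/d)^{1/4}$. Also $\nbr{v''}_4^4\le\nbr{v''}_\infty^2\le1/p$. By H\"older's inequality, $\nbr{WB_bv''}_4$ is a convex function of the signs with Lipschitz constant $d^{-1/4}\nbr{v''}_4\le(pd)^{-1/4}$. Its mean is at most $(3/d)^{1/4}$. Convex concentration now gives $\|\nbr u_4\|_{L_{2p}}\lesssim(p/d)^{1/4}$.

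Inserting these estimates in \eqref{eq:cond} shows that $\nbr{X_b}_{L_p}\lesssim\min(1,r^2)\,p/\sqrt d$ for $p\le3\sqrt d$. For larger $p$ we use $|X_b|\le2\min(1,r)(1+\nbr{G_bu})$. Gaussian concentration gives
\[
\nbr{X_b}_{L_p}\lesssim\min(1,r)\left(1+\sqrt{p(p+\log d)/d}\right)\lesssim\min(1,r)\,p/\sqrt d .
\]

\step{Summing the blocks}
Let $p$ be the least even integer with $p\ge L$. Let $a=\min(1,r^2)$ if $L\le\sqrt d$ and $a=\min(1,r)$ otherwise. After symmetrization, the $p$th moment of $\sum_bX_b$ is a polynomial with nonnegative coefficients in the even moments of $X_b$ of order at most $p$. These are dominated by the moments of $Cad^{-1/2}E_b$, where the $E_b$ are independent standard Laplace variables. Hence
\[
\Big\|\sum_bX_b\Big\|_{L_p}\lesssim\frac a{\sqrt d}\Big\|\sum_bE_b\Big\|_{L_p}\lesssim\frac a{\sqrt d}(\sqrt{pm}+p).
\]
Divide by $m$ and apply Markov's inequality.
\end{proof}

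\subsection{Uniform Convergence}

\begin{theorem}\label{thm:uniform}
Let $R>0$.
\begin{enumerate}
\item[(a)] For Fastfood, that is $\tau=1$,
\[
\Eb\err(R)\le C\left(\sqrt{\frac{d\log(2+R)}n}+\frac{d\log d}n\right),
\]
and with probability at least $1-\delta$,
\[
\err(R)\le C\left(\sqrt{\frac{d\log(2+R)+L}n}+\frac{d\log(d/\delta)}n\right).
\]
\item[(b)] For tiled Fastfood with $\log(d/\delta)\le\tau\le d$, with probability at least $1-\delta$,
\[
\err(R)\le C\sqrt{\frac{d\log(2+R)}n}.
\]
\end{enumerate}
\end{theorem}

The first term dominates the expectation in (a) once there are $\log^2d$ blocks. In (b) the smallest admissible $\tau$ gives running time $O(n\log(d/\delta))$, which is $O(n\log d)$ for polynomially small $\delta$.

The preconditioner $U_b$ flattens a fixed vector with high probability \citep{AC}, but it cannot flatten all vectors. What we need is that no vector is concentrated in many blocks at once. Let $A\in\RR^{n\times d}$ be the stack of the $U_b$, and let $G=\mathrm{diag}(G_1,\dots,G_m)$. For $z\in\RR^n$ let $\nbr z_{[t]}$ be the Euclidean norm of its $t$ coordinates of largest modulus. For a matrix $X\in\RR^{n\times d}$ let $\nbr X_{[t]}=\sup_{\nbr v\le1}\nbr{Xv}_{[t]}$. The following lemma is proved in Section~\ref{sec:dense}.

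\begin{lemma}\label{lem:dense}
If $\tau=1$ or $\tau\ge\log d$, then for all $1\le t\le n$,
\[
\big\|\nbr A_{[t]}+\nbr{GA}_{[t]}\big\|_{L_\tau}\lesssim\sqrt m\,(t/n)^{2/5}+m^{1/4}+\sqrt{(\log d)/\tau}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Put $p=\log(2+R)$ and $\Xi=\sqrt{mp}+(\log d)/\tau$. We show that if $\tau=1$ or $\tau\ge\log d$, then
\begin{equation}\label{eq:goal}
\Pb[\err(R)\le C\Xi/m]\ge1-e^{-\tau}.
\end{equation}
Since $\err(R)\le2$, we may assume $\Xi<m$.

\step{A good event}
Let $t_0=\lceil n(\Xi/m)^{4/3}\rceil$. The number being rounded exceeds one, so $\Xi\le m(t_0/n)^{3/4}\le2\Xi$. Define
\[
K=\max_{t_0\le t\le n}\frac{\nbr A_{[t]}+\nbr{GA}_{[t]}}{\sqrt m\,(t/n)^{3/8}} .
\]
By Lemma~\ref{lem:dense}, the ratio at $t$ has $L_\tau$ norm $O((t/n)^{1/40}+(t_0/t)^{3/8})$. The numerator increases with $t$, so up to a factor of two it suffices to consider $t=\min(n,2^it_0)$ for $i\ge0$. Summing over these distinct values gives $\nbr K_{L_\tau}\lesssim1$. Hence $\Pb[K>C_0]\le e^{-\tau}/2$ for an absolute constant $C_0$.

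\step{One pair of directions}
Condition on any $A$ with $\nbr A_{[t]}^2\le C_0^2m(t/n)^{3/4}$ for all $t\ge t_0$. Fix unit vectors $e,h\in\RR^d$ and put $x=GAe$ and $y=GAh$. The rows of $G$ are independent, so each block of $(x,y)$ satisfies the hypotheses of Lemma~\ref{lem:key}. The weights $\omega\in\RR^n$ are obtained by averaging $[Ae]_i^2+[Ah]_i^2$ within groups. Thus the $t$ largest weights sum to at most $2\nbr A_{[t]}^2$, and for $t\ge t_0$ the $t$th largest is $O(d^{-1}(t/n)^{-1/4})$.

Let $S$ index the $t_0$ largest weights, and use its intersection with each block in Lemma~\ref{lem:key}. We may take $\bar\theta=Cd^{-1}(m/\Xi)^{1/3}$ in all blocks, and
\[
\sum_b\nu_b\lesssim d^{-2}\sum_{t=1}^n(t/n)^{-1/2}\lesssim\frac md,\qquad
\sum_b\sigma_b\le2\nbr A_{[t_0]}^2+2\nbr{GA}_{[t_0]}^2\lesssim K^2\Xi .
\]
Multiply the bounds of the lemma over the independent blocks and apply Chernoff's method. For any $u>0$, with conditional probability at least $1-2e^{-u}$,
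\[
\Big|\sum_bZ_b\Big|\lesssim K^2\Xi+\sqrt{um/d}+u\bar\theta .
\]
We have $\sqrt{mp}\le\Xi$ and $p(m/\Xi)^{1/3}\le(\Xi^2/m)(m/\Xi)^{1/3}\le\Xi$. So for $u=u_i:=C_1(i+1)pd$, with $i\ge0$ and an absolute constant $C_1$, the bound reads
\begin{equation}\label{eq:link}
\Big|\sum_bZ_b\Big|\lesssim(K^2+i+1)\,\Xi .
\end{equation}

\step{Chaining}
For $i\ge0$ let $T_i$ be a $2^{-i}$-net of the ball of radius $R$, contained in the ball, with $|T_i|\le(1+2^{i+1}R)^d\le e^{(i+2)pd}$. Apply \eqref{eq:link} in case (i), with $u_0$, to each nonzero point $re\in T_0$. For $i\ge1$ write each point of $T_i$ as $re+\eta h$, where $re$ is a nearest point of $T_{i-1}$, so that $\eta\le2^{1-i}$. If $\eta>0$, apply \eqref{eq:link} in case (ii) with $u_i$. For large $C_1$ the total failure probability is at most $\sum_i2|T_i|e^{-u_i}\le e^{-d}/2\le e^{-\tau}/2$.

If none of these bounds fails and $K\le C_0$, then every $v\in\bigcup_iT_i$ satisfies
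\[
m|\hat k(v)-k(v)|\lesssim\sum_{i\ge0}2^{-i}(i+1)\,\Xi\lesssim\Xi .
\]
These points are dense in the ball, which proves \eqref{eq:goal}. Part (b) follows, because there $\Xi\lesssim\sqrt{mp}$ and $e^{-\tau}\le\delta$.

\step{Mean and tail for $\tau=1$}
Changing one block changes $\err(R)$ by at most $2/m$, so $\var\err(R)\le2/m$ by the Efron--Stein inequality. With \eqref{eq:goal} this gives $\Eb\err(R)\lesssim\Xi/m$, the first claim of (a). For the second we use Talagrand's inequality for empirical processes \citep{Bousquet}. For independent and identically distributed centered separable processes $X_b$ bounded by $2$, it states that with probability at least $1-\delta$,
\[
\sup_v\Big|\sum_bX_b(v)\Big|\lesssim\Eb\sup_v\Big|\sum_bX_b(v)\Big|+\Big(L\sup_v\sum_b\var X_b(v)\Big)^{1/2}+L .
\]
Take $X_b(v)=F(G_bU_bv)-k(v)$. By Lemma~\ref{lem:var} the variances sum to at most $3m/(2d)$. Dividing by $m$ completes the proof.
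\end{proof}

\subsection{Flattening All Vectors at Once}\label{sec:dense}

We sort the groups of a vector into dyadic levels by size, as \citet{CN} do with coordinates. Treating each level by a union bound and adding the results would lose logarithmic factors. Instead we reveal the worst vector one level at a time. Each level carries limited information about $A$, so its image is close to that of a vector chosen in advance. The discrepancies of different levels have disjoint supports, and so they add in squares. The argument combines the information bounds for adaptively chosen indices of \citet{RZ} and \citet{AAV} with the sequential coupling of \citet{Marton} and \citet{Talagrand}.

We use three published results.
\begin{description}
\item[Transportation inequality] \citep{Talagrand}. If the law of $\xi\in\RR^N$ has relative entropy $\mathcal K$ with respect to the standard Gaussian law, there is a standard Gaussian $\zeta$ with $\Eb\nbr{\xi-\zeta}^2\le2\mathcal K$. It is obtained from $\xi$ by successive conditional quantile transforms, so it can be chosen measurably in any parameter.
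\item[Matrix Laplace transform] \citep{Tropp}. Independent random symmetric matrices $X_j$ satisfy $\Eb\tr\exp(\sum_jX_j)\le\tr\exp(\sum_j\log\Eb e^{X_j})$.
\item[Sparse Rademacher sums] (\citealp{RV}; see \citealp[Lemma 12.36]{FR}). Let $|X|_s$ be the largest norm of an $s\times s$ principal submatrix of $X$. For $x_1,\dots,x_d\in\RR^d$ and independent signs $\varepsilon_i$,
\begin{equation}\label{eq:RV}
\Eb\Big|\sum_i\varepsilon_ix_ix_i^\top\Big|_s\lesssim\sqrt s\,\log^2(2d)\,\max_i\nbr{x_i}_\infty\Big|\sum_ix_ix_i^\top\Big|_s^{1/2}.
\end{equation}
\end{description}

\begin{lemma}\label{lem:drift}
Let $M=\mathrm{diag}(M_1,\dots,M_m)$ be a fixed tiled $n\times n$ matrix. Let $\mu_j$ be the norm of its $j$th row and $\mu(M)=(n^{-1}\sum_j\mu_j^{10})^{1/10}$. For an integer $1\le s\le D$ let $\Lambda_s(M)$ be the maximum of $\nbr{M_b\Pi_bWx}$ over all $b$ and all unit vectors $x$ supported on at most $s$ groups. Then for $1\le t\le n$,
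\[
\big\|\nbr{MA}_{[t]}\big\|_{L_\tau}\lesssim\mu(M)\sqrt m\Big(\frac tn\Big)^{2/5}+\Lambda_s(M)\sqrt{1+\frac{\log d}\tau}+\nbr M\sqrt{1+\log\frac Ds+\frac{\log2D}s}.
\]
\end{lemma}

\begin{proof}
We first pass to Gaussian tiles by the polar decomposition argument of \citet{MP}. A $\tau\times\tau$ matrix with independent $\Ncal(0,1/\tau)$ entries equals $OP$, where $O$ is a uniform orthogonal matrix and $P\succeq0$ is independent of $O$. By invariance $\Eb P=c_\tau I$. Since $\Eb\tr P^2=\tau$ and $\Eb\tr P^4=2\tau+1\le3\tau$, H\"older's inequality gives $c_\tau\ge3^{-1/2}$. Now $\nbr{MA}_{[t]}$ is a seminorm of $(B_1,\dots,B_m)$. By Jensen's inequality we may therefore replace all tiles of the $B_b$ by such Gaussian matrices, at the cost of a factor $\sqrt3$.

After this change, $\nbr{MA}_{[t]}$ is an $\nbr M\tau^{-1/2}$-Lipschitz function of standard Gaussians. Its $L_\tau$ norm exceeds its mean by $O(\nbr M)$, so it suffices to bound the mean. For each group $I$, stack the $m$ tiles that act on $I$ into a matrix $\tau^{-1/2}\Gamma_I$. The $\Gamma_I\in\RR^{m\tau\times\tau}$ are independent standard Gaussian matrices.

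\step{Discretization}
Given $\nbr v\le1$, rank the groups by decreasing $\nbr{v_I}$. For $0\le\ell\le\ell_0:=\log_2D$ let $J_\ell$ consist of the groups with rank in $[2^\ell,2^{\ell+1})$. Its size is at most $2^\ell$ and does not depend on $v$. Comparing each level with the previous one gives $\sum_\ell2^\ell\max_{I\in J_\ell}\nbr{v_I}^2\le3$. Round the $\ell$th summand up to a multiple $w_\ell$ of $1/(\ell_0+1)$, and put $a_\ell=\sqrt{2^{-\ell}w_\ell}$. Then $\sum_\ell w_\ell\le4$, so the \emph{profile} $w=(w_\ell)$ takes at most $2^{5(\ell_0+1)}=(2D)^5$ values.

Let $\Psi$ be a $1/2$-net of the unit sphere in $\RR^\tau$ with $|\Psi|\le5^\tau$. The unit ball lies in twice the convex hull of $\Psi$. By convexity, $\nbr{MA}_{[t]}$ is at most twice the maximum of $\nbr{MAv}_{[t]}$ over the vectors
\[
v_I=a_\ell\psi_I\quad\text{for } I\in J_\ell,
\]
as $w$ ranges over profiles, $(J_\ell)$ over partitions with the above sizes, and the $\psi_I$ over $\Psi$. From now on $w$, $J_\ell$, $\psi_I$ and $v$ denote the maximizer, with ties broken by a fixed rule. They are functions of the $\Gamma_I$. Define
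\[
\beta_\ell=\big(J_\ell,(\psi_I)_{I\in J_\ell}\big)\quad\text{and}\quad\xi_\ell=(\Gamma_I\psi_I)_{I\in J_\ell}\in\RR^{m\tau|J_\ell|}.
\]
The logarithm of the number of possible values of $(\beta_0,\dots,\beta_\ell)$ is at most
\[
h_\ell:=\sum_{i\le\ell}2^i\big(\log(eD/2^i)+\tau\log5\big)\lesssim2^\ell\big(\tau+\log(D/2^\ell)\big).
\]

\step{Coupling}
Condition on a profile $w$ of probability $\pi_w>0$. If the $\beta_i$ were deterministic, the $\xi_i$ would be independent standard Gaussian vectors, because the $J_i$ are disjoint. Hence the conditional law of $(\beta_0,\xi_0,\dots,\beta_\ell,\xi_\ell)$ has density at most $1/\pi_w$ with respect to the product of counting measures and standard Gaussian measures.

Let $\mathcal F_i$ be generated by $\beta_0,\dots,\beta_i$ and $\xi_0,\dots,\xi_{i-1}$. Let $\mathcal K_i\ge0$ be the expected relative entropy of the law of $\xi_i$ given $\mathcal F_i$ with respect to the standard Gaussian law. Factor the density into conditional densities and take the expected logarithm. With $\mathcal H$ denoting Shannon entropy, this gives
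\[
\sum_{i\le\ell}\mathcal K_i-\sum_{i\le\ell}\mathcal H(\beta_i\mid\beta_0,\xi_0,\dots,\beta_{i-1},\xi_{i-1})\le\log(1/\pi_w).
\]
The second sum is at most $\mathcal H(\beta_0,\dots,\beta_\ell)\le h_\ell$, so $\mathcal K_\ell\le h_\ell+\log(1/\pi_w)$. Apply the transportation inequality conditionally on $\mathcal F_\ell$. We obtain a vector $\zeta_\ell$, determined by $\mathcal F_\ell$ and $\xi_\ell$, that is standard Gaussian given $\mathcal F_\ell$ and satisfies
\begin{equation}\label{eq:cost}
\frac{a_\ell^2}\tau\,\Eb\big[\nbr{\xi_\ell-\zeta_\ell}^2\mid w\big]\lesssim w_\ell\left(1+\frac{\log(D/2^\ell)}\tau+\frac{\log(1/\pi_w)}{2^\ell\tau}\right).
\end{equation}
The coordinates of $(B_bv)_{b\le m}$ in the groups of $J_\ell$ form the vector $a_\ell\tau^{-1/2}\xi_\ell$. Accordingly write $B_bv=x_b+e_b$, where $(x_b)$ is formed from the $a_\ell\tau^{-1/2}\zeta_\ell$ and $(e_b)$ from the $a_\ell\tau^{-1/2}(\xi_\ell-\zeta_\ell)$. Then $MAv=Y+Y'$ with blocks $M_b\Pi_bWx_b$ and $M_b\Pi_bWe_b$ respectively.

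\step{The Gaussian part}
The matrix $H$ is the Kronecker product of the Walsh--Hadamard matrices of orders $D$ and $\tau$. So the submatrix of $\Pi_bW$ between any two groups is $\sqrt{\tau/d}$ times an orthogonal matrix. Each row of $M$ is supported on one group. Hence the row of $M_b\Pi_bW$ that produces $Y_j$ has squared norm $\mu_j^2\tau/d$ on every group.

Given $\mathcal F_\ell$, the contribution of level $\ell$ to $Y_j$ is therefore a centered Gaussian of variance $|J_\ell|a_\ell^2\mu_j^2/d$. This variance is fixed by $w$, and the contributions of earlier levels are $\mathcal F_\ell$-measurable. It follows that, given $w$, the coordinate $Y_j$ is a centered Gaussian of variance at most $4\mu_j^2/d$. By H\"older's inequality,
\[
\Eb\nbr Y_{[t]}\le t^{2/5}\,\Eb\nbr Y_{10}\lesssim t^{2/5}n^{1/10}\mu(M)/\sqrt d=\mu(M)\sqrt m\,(t/n)^{2/5}.
\]

\step{The discrepancy}
Split $e_b=e_b'+e_b''$, where $e_b'$ collects the levels with $2^{\ell+1}\le s$. Then $e_b'$ is supported on at most $s$ groups. Sum \eqref{eq:cost} over the levels and average over $w$, using $\sum_\ell w_\ell\le4$ and $\Eb\log(1/\pi_w)\le5\log2D$. This gives
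\[
\Eb\sum_b\nbr{e_b'}^2\lesssim1+\frac{\log d}\tau\quad\text{and}\quad\Eb\sum_b\nbr{e_b''}^2\lesssim1+\log\frac Ds+\frac{\log2D}s .
\]
Since $\nbr{Y'}_{[t]}\le\Lambda_s(M)(\sum_b\nbr{e_b'}^2)^{1/2}+\nbr M(\sum_b\nbr{e_b''}^2)^{1/2}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
The bound for $A$ is Lemma~\ref{lem:drift} with $M=I$ and $s=D$. It remains to treat $GA$.

\step{Tiles of size $\tau\ge\log d$}
Condition on $G$ and take $M=G$ and $s=D$. The norm of a tile has mean at most $2$ and is a $\tau^{-1/2}$-Lipschitz function of standard Gaussians. Hence
\[
\big\|\nbr G\big\|_{L_\tau}\lesssim1+\sqrt{(\log n)/\tau}\lesssim\sqrt{\log2m}\lesssim m^{1/4}.
\]
With $q=\max(\tau,10)$, Minkowski's inequality gives $\nbr{\mu(G)}_{L_\tau}\le\nbr{\mu_1}_{L_q}\lesssim1$. Since $\Lambda_D(G)\le\nbr G$, the claim follows.

\step{Large entries for $\tau=1$}
Let $g_j$ be the diagonal entries of $G$. Write $G=G'+G''$, where $G''$ keeps the entries with $g_j^2>8\log2m$. Condition on $A$. Its rows $A_j$, viewed as column vectors, have unit length and satisfy $\sum_jA_jA_j^\top=mI$. For $X_j=\frac14(G''_{jj})^2A_jA_j^\top$ we have $\Eb e^{X_j}=I+\gamma A_jA_j^\top$, where
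\[
0\le\gamma\le\Eb e^{g_j^2/4}\mathbf 1\{g_j^2>8\log2m\}\le(2m)^{-1}\Eb e^{3g_j^2/8}=1/m .
\]
The matrix Laplace transform bound gives $\Eb\exp(\nbr{G''A}^2/4)\le ed$. Hence $\Eb\nbr{G''A}_{[t]}\lesssim\sqrt{\log d}$.

\step{Small entries for $\tau=1$}
Condition on $G$ and apply Lemma~\ref{lem:drift} with $M=G'$. We have $\Eb\mu(G')\lesssim1$ and $\nbr{G'}^2\le8\log2m$. If $m\ge\log^3d$, or if $d$ is below an absolute constant, take $s=d$. The last two terms of the lemma are then $O(m^{1/6}\sqrt{\log2m})=O(m^{1/4})$.

Otherwise take $s=\lfloor d/\log^5d\rfloor$. The last term is $O(\log\log d)$, and it remains to show that $\Eb\Lambda_s(G')\lesssim1$. Let $N_b$ be the maximum of $\nbr{G_b\Pi_bWx}$ over $s$-sparse unit vectors, so that $\Lambda_s(G')\le\max_bN_b$. The rows $x_i$ of $G_b\Pi_bW$ are independent. They satisfy $N_b^2=|\sum_ix_ix_i^\top|_s$, $\Eb\sum_ix_ix_i^\top=I$ and $\Eb\max_i\nbr{x_i}_\infty^2\lesssim(\log d)/d$. Symmetrization, \eqref{eq:RV} and the Cauchy--Schwarz inequality give
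\[
\Eb N_b^2\le1+C\sqrt{s\log^5(d)/d}\ (\Eb N_b^2)^{1/2},
\]
so $\Eb N_b\lesssim1$. Unit $s$-sparse vectors have $\nbr{Wx}_\infty\le\sqrt{s/d}$, so $N_b$ is a $\sqrt{s/d}$-Lipschitz function of the diagonal of $G_b$. Gaussian concentration yields $\Eb\max_bN_b\lesssim1+\sqrt{s\log(2m)/d}\lesssim1$.
\end{proof}

\subsection{Lower Bounds}

The terms $L\sqrt d/n$ and $d\log(d)/n$ have no counterpart for independent features. For Fastfood both are necessary.

\begin{theorem}\label{thm:lower}
Let $\tau=1$. There are absolute constants $c,n_0,d_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $n\ge n_0$ and $\delta\le c$, there is a unit vector $v$ with
\[
\Pb\left[|\hat k(v)-k(v)|\ge c\min\left(1,\sqrt{L/n}+L\sqrt d/n\right)\right]\ge\delta .
\]
\item[(b)] If $d\ge d_0$, then $\Eb\err(1)\ge c\min(1,d\log(d)/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\lambda=\min(L/8,m\sqrt d)$. By the choice of $c$ and $n_0$ we may assume that $\lambda$ exceeds any given constant. Choose $\kappa$, $J$ and $s$ as follows.
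\begin{itemize}
\item If $\lambda\le m$, let $\kappa=1$, $J=m$ and $s=\frac12\sqrt{\lambda/n}$.
\item If $\lambda>m$, put $a=\min(\lambda,\sqrt d)$. Let $\kappa$ be the largest power of two not exceeding $a$, let $J=\lfloor\lambda/a\rfloor$ and let $s=\kappa/(2\sqrt d)$. Then $\lambda/4\le J\kappa\le\lambda$.
\end{itemize}
In both cases $1\le J\le m$ and $s\le1/2$, and direct substitution gives
\begin{equation}\label{eq:par}
J(\kappa-1)+\frac{2Js^2d}\kappa\le2\lambda,\qquad\frac{J\kappa+m}d\lesssim\frac{(sJ)^2}\lambda,\qquad\sqrt{\frac\lambda n}+\frac{\lambda\sqrt d}n\lesssim\frac{sJ}m .
\end{equation}
Let $v$ have its first $\kappa$ coordinates equal to $\kappa^{-1/2}$ and the others zero. With probability $2^{1-\kappa}$ the first $\kappa$ signs of $B_b$ agree. In that case $U_bv$ has exactly $d/\kappa$ nonzero entries, each of modulus $\sqrt{\kappa/d}$.

Define a new law $\Qb$ by changing each of the first $J$ blocks: condition on this event, and multiply by $1-s$ the $d/\kappa$ entries of $G_b$ that meet the support of $U_bv$. Each rescaled entry contributes relative entropy at most $2s^2$. By \eqref{eq:par}, the relative entropy of $\Qb$ with respect to $\Pb$ is at most $2\lambda$.

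Under $\Qb$ the mean of $m(\hat k(v)-k(v))$ is $J(e^{-(1-s)^2/2}-e^{-1/2})\ge sJ/3$. Its variance is $O((J\kappa+m)/d)$ by Lemma~\ref{lem:var}. For large $\lambda$, Chebyshev's inequality and \eqref{eq:par} show that the event $E=\{\hat k(v)-k(v)\ge sJ/(6m)\}$ has $\Qb[E]\ge1/2$. The data processing inequality gives $\Qb[E]\log(1/\Pb[E])\le2\lambda+\log2$. Hence $\Pb[E]\ge e^{-4\lambda}/4\ge\sqrt{\delta/32}\ge\delta$ for $\delta\le1/32$. The last inequality in \eqref{eq:par} finishes the proof.

\medskip\noindent
(b) We aim $v$ at one large Gaussian entry in each of $J=\min(m,\lfloor\log d\rfloor)$ blocks. Let $S$ consist of the first $\lceil\sqrt d\rceil$ coordinates, and for $b\le J$ let $i_b\in S$ maximize $|[G_b]_{ii}|$ over $S$. With $\alpha=(4\log d)^{-1/2}$ and the standard basis vectors $e_i$, put
\[
v=\alpha\sum_{b\le J}U_b^\top e_{i_b}.
\]
Given $G$, the vectors $U_b^\top e_{i_b}$ are independent and uniform on $\{\pm d^{-1/2}\}^d$. So $\Eb\nbr v^2=\alpha^2J\le1/4$ and $\Pb[\nbr v\le1]\ge3/4$.

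Let $\mathcal F$ be generated by all the $B_b$ and by the entries $[G_b]_{ii}$ with $i\in S$ and $b\le J$. Then $v$ is $\mathcal F$-measurable. Put $X_b=F(G_bU_bv)-k(v)$. For $b>J$ we have $\Eb[X_b\mid\mathcal F]=0$. For $b\le J$ let $u$ be the restriction of $U_bv$ to $S$. Lemma~\ref{lem:F} gives
\[
\Eb[X_b\mid\mathcal F]=e^{-\nbr v^2/2}\left(e^{\nbr u^2/2}F(G_bu)-1\right).
\]
Write $u=\alpha e_{i_b}+u'$. Given $G$, each coordinate of $u'$ has second moment at most $\alpha^2J/d$. So $\Eb\nbr{u'}^2$ and $\Eb\nbr{G_bu'}^2$ are at most $|S|/d$.

Let $d\to\infty$. The following limits hold in probability, uniformly in $m$ and $b$. First, $\nbr u\to0$. Second, the largest modulus of $|S|$ standard Gaussians is $(1+o(1))\sqrt{\log d}$, so $\alpha|[G_b]_{i_bi_b}|\to1/2$. Since $F$ is $1$-Lipschitz and $F(te_i)=\cos t$, it follows that $F(G_bu)\to\cos\frac12$. As $|X_b|\le2$, we conclude that
\[
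\Eb\err(1)\ge-\frac1m\sum_b\Eb\big[X_b\mathbf 1\{\nbr v\le1\}\big]\ge\frac Jm\left(\tfrac34e^{-1/2}\big(1-\cos\tfrac12\big)-o(1)\right).\qedhere
\]
\end{proof}

\section{Summary}

At a fixed pair of points, the error of Fastfood is $\sqrt{L/n}+L\sqrt d/n$ up to constants in the worst case. Uniformly over a ball, Fastfood attains the rate $\sqrt{d\log(2+R)/n}$ apart from an additive term $d\log(d)/n$, which the largest entries of its Gaussian diagonal make unavoidable. Tiles of logarithmic size remove that term and keep both unbiasedness and the $O(n\log d)$ running time.

Two questions remain. Tiled Fastfood stores $O(n\log d)$ numbers, and we do not know whether its guarantee is possible with $O(n)$ storage. We have also not proved a matching lower bound for the term $\sqrt{d\log(2+R)/n}$, which already appears in the bounds for independent features.

\end{document}
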